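\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\on}{{\rm o}}
\newcommand{\off}{{\rm f}}
\allowdisplaybreaks

\begin{document}
\title{Age of Information with Non-Markovian On-Off Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends Poisson updates through a bufferless server that is interrupted by an independent On-Off process. An update that finds the server occupied is either always discarded (\emph{non-preemptive}), or replaces the stored update if the server is Off (\emph{preemptive}). Earlier work treated the mean age and mean peak age when the service, On and Off times are all exponential. We obtain the transforms of the age and peak age for independent service, On and Off times with general distributions, provided that the On and Off times have finite means and an interrupted service restarts with a new service time. For exponential service, we give the means in closed form. We then keep exponential service and allow any stationary ergodic On-Off process. For both disciplines, we determine the exact infimum of the mean age and of the mean peak age over all such processes with a given fraction of On time.
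\end{abstract}

\section{Introduction}
Remote monitoring and control depend on recent measurements. Their freshness is commonly measured by the \emph{age of information} (AoI), the time since the generation of the newest update at the destination \cite{Kaul}. Many of the links that carry these updates are available only part of the time. Examples are 1) a satellite that passes in and out of view, 2) a duty-cycled radio, and 3) a channel subject to blockage. The available and unavailable periods of such links may be nearly deterministic, heavy tailed, or correlated. This paper asks how the age depends on these features, and how small it can be at a given availability.

\emph{Related works:} For an uninterrupted bufferless server, the age was studied in \cite{Costa} for exponential service and in \cite{Najm} for general service. Distributional methods were developed in \cite{Inoue,Kesidis,Yates}. The closest work is that of Sinha, Mankar, Pappas and Dhillon \cite{Sinha}. They introduced the two disciplines considered here and gave expressions for the mean age and mean peak age when the service, On and Off times are exponential. Discrete-time and dual-queue models with On-Off service followed in \cite{Zeng,Liu}.

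Other models of interruption have also been analyzed. The authors of \cite{Kumar} allow general service and repair times in a buffered queue whose server fails at a constant rate while busy. Parallel servers with exponential failures and repairs are treated in \cite{Dadlani}. The satellite model of \cite{Lu} goes beyond exponential periods, but drops the updates that arrive in an Off period. For deterministic periodic rates, \cite{Karasakal} computes mean ages from linear differential equations by fixed-point iteration.

Both \cite{Sinha} and \cite{Dadlani} observe numerically that faster switching lowers the age. The corresponding questions for delay and loss go back to Ross \cite{Ross} and to Fond and Ross \cite{Fond}. We are not aware of a sharp lower bound on the mean age, under either discipline, that holds for a general interruption process.

\emph{Contributions:} Arrivals are Poisson throughout, and each result covers both disciplines.
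\begin{enumerate}
\item Theorem~\ref{thm:dist} gives the age and peak age distributions, through their transforms, for independent and generally distributed service, On and Off times. The On and Off times need finite means, and an interrupted service is restarted.
\item For exponential service and the same On and Off times, Theorem~\ref{thm:mean} gives the means in closed form. It includes the setting of \cite{Sinha}, where it supplies a covariance term that is missing from the mean age expressions.
\item For exponential service, Theorem~\ref{thm:bound} gives the best possible lower bounds on both means over all stationary ergodic On-Off processes with a given availability. The periods may depend on each other arbitrarily.
\end{enumerate}
Our state variables follow the stochastic hybrid systems approach \cite{Yates}, whose moment equations were used with time-varying rates in \cite{Karasakal}. The bounds combine the rate conservation law \cite{Miyazawa} with the inequalities proved in Lemmas~\ref{lem:np} and~\ref{lem:pre}.

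\section{System Model}
Updates arrive as a Poisson process of rate $\lambda$ at a server that can hold one update. Let $I(t)=1$ when the server is On and $I(t)=0$ when it is Off. The process $I$ is stationary and ergodic, switches finitely often in bounded intervals, and has availability $p=\PP[I(t)=1]\in(0,1)$. We call it \emph{alternating renewal} if its On and Off durations are mutually independent copies of positive random variables $T_\on$ and $T_\off$ with finite means $m_\on$ and $m_\off$. In that case $L_\on$ and $L_\off$ denote their Laplace--Stieltjes transforms (LSTs), and $r=1/(m_\on+m_\off)$.

A service attempt begins as soon as the server is On and holds an update. Attempt lengths are i.i.d.\ copies of $S>0$. An attempt still unfinished when the On period ends is abandoned. The update then stays in the server, and a new attempt begins with the next On period. If $S$ is exponential with rate $\mu$, restarting is equivalent to resuming, as in \cite{Sinha}. The arrivals, the attempt lengths and $I$ are independent.

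Under the \emph{non-preemptive} discipline ($\theta=0$), every arrival to an occupied server is discarded. Under the \emph{preemptive} discipline ($\theta=1$), such an arrival replaces the stored update if the server is Off, and is discarded otherwise.

The age is $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the last delivered update. A peak age is the value of $\Delta(t)$ just before a delivery. Let $Q(t)\in\{0,1\}$ be the number of updates in the server, and let $\delta(t)$ be the age of the stored update, with $\delta(t)=0$ if there is none. All paths are right-continuous, and $\lambda_e$ is the delivery rate. The mean age $\Delta$ and the age LST $\mathcal L_\Delta(s)$ are the long-run time averages of $\Delta(t)$ and $e^{-s\Delta(t)}$. The mean peak age $\bar{\mathcal A}$ and the peak age LST $\mathcal L_{\mathcal A}(s)$ are the corresponding averages over deliveries.

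\section{Age Analysis for General On-Off Service}
We begin with general service times. When the On times are not exponential, deliveries need not be renewal epochs, so we observe the system at the switching times. Fix $s>0$ and define
\[
\mathbf Z(t)=\big(1-Q(t),\ Q(t),\ Q(t)e^{-s\delta(t)},\ (1-Q(t))e^{-s\Delta(t)},\ Q(t)e^{-s\Delta(t)}\big)^{\top}.
\]
Let $\Sigma={\rm diag}(s_1,\dots,s_5)={\rm diag}(0,0,s,s,s)$. In terms of the unit vectors $\mathbf e_j$, define two matrices by their columns:
\[
N_\on=[\mathbf e_2+\mathbf e_3,\ \mathbf e_1,\ \mathbf e_4,\ \mathbf e_5,\ \mathbf 0],\qquad
N_\off=[\mathbf e_2+\mathbf e_3,\ \mathbf e_2+\theta\mathbf e_3,\ (1-\theta)\mathbf e_3,\ \mathbf e_5,\ \mathbf e_5].
\]
Let $\tau_1,\tau_4$ be exponential with rate $\lambda$, and let $\tau_2,\tau_3,\tau_5$ be distributed as $S$. Put
\[
H(t)={\rm diag}\big(e^{-s_jt}\PP[\tau_j>t]\big),\qquad K({\rm d}t)=N_\on\,{\rm diag}\big(e^{-s_jt}\PP[\tau_j\in{\rm d}t]\big).
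\]

\begin{lemma}\label{lem:kernel}
Suppose that a period of type $i\in\{\on,\off\}$ starts at $t_0$ and lasts at least $t$. Given $I$ and the history up to $t_0$, the mean of $\mathbf Z(t_0+t)$ is $G_i(t)\mathbf Z(t_0)$, where, with $*$ denoting convolution,
\[
G_\on(t)=\sum\nolimits_{n\ge0}(H*K^{*n})(t),\qquad G_\off(t)=\exp\big(t(\lambda N_\off-\lambda\Id-\Sigma)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

Write $P_i=\E[G_i(T_i)]$ and $W_i=\E\big[\int_0^{T_i}G_i(t)\,{\rm d}t\big]$. These $5\times5$ matrices determine both distributions.

\begin{thm}\label{thm:dist}
Consider the $M/G/1/1$ queue with restarted service and an alternating renewal On-Off process such that $\PP[S\le T_\on]>0$. The system $\boldsymbol\xi=P_\off P_\on\boldsymbol\xi$, $\xi_1+\xi_2=1$, has a unique solution. Let $\mathbf X^\off=rW_\off P_\on\boldsymbol\xi$ and $\mathbf X=rW_\on\boldsymbol\xi+\mathbf X^\off$. Under either discipline, almost surely, $\lambda_e=\lambda X_1$ and
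\begin{equation}\label{eq:lst}
\mathcal L_\Delta(s)=X_4+X_5,\qquad
\mathcal L_{\mathcal A}(s)=1+\frac{\theta\lambda(X^\off_2-X^\off_3)-s(X_3+X_4+X_5)}{\lambda X_1}.
\end{equation}
\end{thm}
\begin{proof}
The matrix $P=P_\off P_\on$ is block lower triangular with blocks $\{1,2\},\{3\},\{4\},\{5\}$. The first block is column-stochastic with $P_{21}>0$. The other diagonal entries are at most $L_\on(s)L_\off(s)<1$. Hence $\boldsymbol\xi$ exists and is unique, and $\xi_2>0$. Together with $\PP[S\le T_\on]>0$, this gives $X_1>0$.

Let $\mathbf Z_n$ be the value of $\mathbf Z$ at the start of the $n$-th On period. By Lemma~\ref{lem:kernel}, the vectors $\mathbf Z_{n+1}-P\mathbf Z_n$ are bounded martingale differences, so their averages tend to zero almost surely. Every limit point of the averages of $\mathbf Z_n$ therefore solves the system, and these averages converge to $\boldsymbol\xi$.

The integrals of $\mathbf Z$ over the $n$-th On period and the following Off period have conditional means $W_\on\mathbf Z_n$ and $W_\off P_\on\mathbf Z_n$. The martingale argument applies if we integrate over only the first $c$ time units of each period. The average error is asymptotically at most $\E[(T_i-c)^+]$, which vanishes as $c\to\infty$. Cycles occur at rate $r$, so the time averages of $\mathbf Z$ and $(1-I)\mathbf Z$ are $\mathbf X$ and $\mathbf X^\off$. This gives $\mathcal L_\Delta$. Poisson arrivals see time averages \cite{Wolff}, so $\lambda_e=\lambda X_1$.

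Finally, the bounded process $Z_3+Z_4+Z_5$ decays at rate $s$ between jumps. It gains $1$ at an arrival to an empty server and $Z_2-Z_3$ at a replacement. It loses $e^{-s\Delta(t-)}$ at a delivery. Equating the long-run gains and losses gives
\[
\lambda X_1+\theta\lambda(X_2^\off-X_3^\off)=s(X_3+X_4+X_5)+\lambda_e\mathcal L_{\mathcal A}(s).\qedhere
\]
\end{proof}

\emph{From now on, $S$ is exponential with rate $\mu$}, and the system is stationary. Define the service and replacement rates $\mu_t=\mu I(t)$ and $\nu_t=\theta\lambda(1-I(t))$, and let $M(t_1,t_2)=\int_{t_1}^{t_2}\mu_t\,{\rm d}t$. We condition on the On-Off path and set
\begin{gather*}
\pi(t)=\E[Q(t)\mid I],\qquad v(t)=\E[\delta(t)\mid I],\qquad h(t)=\E[\Delta(t)\mid I],\\
w(t)=\int_0^\infty e^{-\lambda u}(\lambda-\nu_{t-u})v(t-u)\,{\rm d}u,\qquad
a(t)=\int_0^\infty e^{-M(t-u,t)}{\rm d}u,\qquad b(t)=\int_0^\infty e^{-M(t,t+u)}{\rm d}u.
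\end{gather*}
Inside an expectation, all processes are evaluated at the same time $t$.

\begin{lemma}\label{lem:ode}
For every stationary ergodic On-Off process, $\mathbf x=(\pi,v,w,h)^\top$ depends only on the past of $I$, is locally absolutely continuous, and satisfies
\begin{equation}\label{eq:ode}
\pi'=\lambda-(\lambda+\mu_t)\pi,\quad v'=\pi-(\mu_t+\nu_t)v,\quad
w'=(\lambda-\nu_t)v-\lambda w,\quad h'=1+\mu_t(\lambda^{-1}+w-h).
\end{equation}
Moreover, $\lambda_e=\E[\mu_t\pi]=\lambda(1-\E[\pi])$, and
\begin{equation}\label{eq:metrics}
\bar{\mathcal A}=\frac{1+\E[\mu_tv]}{\lambda_e},\qquad \Delta=\E[h]=\frac1\lambda+\E[a]+\E[\mu_tbw].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ode}.
\end{proof}

In an On period, \eqref{eq:ode} reads $\mathbf x'=-A(\mathbf x-\mathbf x^\circ)$, where
\[
A=\begin{pmatrix}\lambda+\mu&0&0&0\\-1&\mu&0&0\\0&-\lambda&\lambda&0\\0&0&-\mu&\mu\end{pmatrix},\qquad
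\mathbf x^\circ=\begin{pmatrix}\lambda/(\lambda+\mu)\\v^\circ\\v^\circ\\\Delta^\circ\end{pmatrix},\qquad
v^\circ=\frac1\mu-\frac1{\lambda+\mu},\quad \Delta^\circ=\frac1\lambda+\frac1\mu+v^\circ.
\]
Here $\Delta^\circ$ is the mean age without interruptions \cite{Costa}. For an alternating renewal process, put
\[
\varphi=1-L_\off(\lambda),\qquad \chi=-L_\off'(\lambda),\qquad R(z)=\frac{L_\on(z)}{1-L_\on(z)}.
\]
Let $R_{ij}$ be the entries of the lower triangular matrix $R(A)$. By Opitz's formula \cite{deBoor}, $R_{ij}=R[A_{jj},\dots,A_{ii}]\prod_{l=j}^{i-1}A_{l+1,l}$ for $i\ge j$. The brackets denote a divided difference, with derivatives at repeated nodes.

\begin{lemma}\label{lem:incr}
Let the On-Off process be alternating renewal, and let $\mathbf d$ be the mean increment of $\mathbf x$ over an Off period. The mean of $\mathbf x$ at the end of an On period is $\mathbf x^-=\mathbf x^\circ+R(A)\mathbf d$, and its mean integral over an On period is $m_\on\mathbf x^\circ+A^{-1}\mathbf d$. Further, $d_4=m_\off$ and
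\begin{align*}
d_1&=\frac{\mu\varphi}{(\lambda+\mu)(1+\varphi R_{11})},\qquad
d_2=\begin{cases}m_\off-d_1/\lambda,&\theta=0,\\[1mm]
\dfrac{\varphi(\lambda^{-1}-v^\circ-R_{21}d_1)-\chi d_1/\varphi}{1+\varphi R_{22}},&\theta=1,\end{cases}\\
d_3&=\frac{d_2+\chi d_1/\varphi-\varphi\big[\lambda^{-1}+(R_{31}-R_{21})d_1+(R_{32}-R_{22})d_2\big]}{1+\varphi R_{33}}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:incr}.
\end{proof}

\begin{thm}\label{thm:mean}
For the $M/M/1/1$ queue with an alternating renewal On-Off process, under either discipline,
\begin{align}
\bar{\mathcal A}&=\frac1\mu+\frac{(\lambda+\mu)(m_\on+m_\off+d_2)}{\mu(\lambda m_\on+d_1)},\label{eq:peak}\\
\Delta&=\Delta^\circ+r\bigg[\frac{\E[T_\off^2]}2+\frac{d_1}{\mu(\lambda+\mu)}+\frac{d_2+d_4}{\mu}+\frac{d_3}\lambda+m_\off\sum_{j=1}^4R_{4j}d_j\bigg],\label{eq:mean}
\end{align}
with $\mathbf d$ from Lemma~\ref{lem:incr}. In particular, $\bar{\mathcal A}$ is always finite, and $\Delta$ is finite exactly when $\E[T_\off^2]$ is.
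\end{thm}
\begin{proof}
The time average of $I\mathbf x$ is $r(m_\on\mathbf x^\circ+A^{-1}\mathbf d)$. Its first two coordinates give $\lambda_e=r\mu(\lambda m_\on+d_1)/(\lambda+\mu)$ and $\E[\mu_tv]=\lambda_e/\mu+rd_2$. Thus \eqref{eq:peak} follows from \eqref{eq:metrics}. In an Off period $h'=1$, so $\E[(1-I)h]=r(m_\off x_4^-+\E[T_\off^2]/2)$. Adding $\E[Ih]$ gives \eqref{eq:mean}.
\end{proof}

\begin{remark}
Let the On and Off times be exponential with rates $\kappa_\on$ and $\kappa_\off$, and put $\kappa=\kappa_\on+\kappa_\off$. The mean age derivation in the arXiv version of \cite{Sinha} treats an idle time $B$ and the following occupied time $T$ as uncorrelated. Given $B=u$, however, the arrival finds the server Off with probability $(\kappa_\on/\kappa)(1-e^{-\kappa u})$, and this adds $1/\kappa_\off$ to the mean of $T$. Therefore
\[
{\rm Cov}(B,T)=\frac{\kappa_\on}{\kappa_\off(\lambda+\kappa)^2},
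\]
and $\lambda_e{\rm Cov}(B,T)$ must be added to \cite[Eqs.~(7), (11)]{Sinha}. Also, the separate term $(\mu+\kappa_\on)^{-2}$ in Eq.~(5) of that paper should be $[\mu(\mu+\kappa_\on)]^{-1}$, as its Eqs.~(18) and (19) show. When all four rates equal $1$, \eqref{eq:mean} gives $31/6$ for $\theta=0$ and $71/18$ for $\theta=1$, and the covariance accounts for $1/30$ of each. The peak age expressions of \cite{Sinha} are unaffected.
\end{remark}

We now drop the renewal assumption. Define
\[
\bar\mu=p\mu,\qquad \eta=\bar\mu+\theta(1-p)\lambda,\qquad \pi_0=\frac{\lambda}{\lambda+\bar\mu},\qquad
\mathcal A_0=\frac1\lambda+\frac1{\bar\mu}+\frac1\eta,\qquad \Delta_0=\mathcal A_0-\frac1{\lambda+\bar\mu}.
\]
The difficult term in \eqref{eq:metrics} is $\E[\mu_tbw]$, which couples the past of $I$ to its future. We control it through the excesses $\varepsilon_a=\E[a]-1/\bar\mu$ and $\varepsilon_\pi=\E[\pi]-\pi_0$ and the auxiliary process $q=a/\pi-1/\lambda$.

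\begin{lemma}\label{lem:id}
For every stationary ergodic On-Off process, $a,b,q\ge1/\mu$ and $\lambda/(\lambda+\mu)\le\pi\le1$. Moreover,
\begin{gather}
\E[1/a]=\E[1/b]=\E[1/q]=\bar\mu,\qquad \E[1/\pi]=1/\pi_0,\qquad \E[\lambda/\pi\mid q]=\lambda+1/q,\label{eq:id}\\
0\le(\lambda^{-1}+\mu^{-1})\,\varepsilon_\pi\le\varepsilon_a.\label{eq:excess}
\end{gather}
If $\E[a]<\infty$, then also $\E[\mu_tb]=1$ and $\E[\mu_tb^2]=\E[b]=\E[a]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

\begin{lemma}\label{lem:np}
For $\theta=0$ and every stationary ergodic On-Off process, $\Delta\ge\Delta_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:np}.
\end{proof}

With preemption, the On-Off process also determines when the stored update can be refreshed. This case needs a different argument.

\begin{lemma}\label{lem:pre}
For $\theta=1$ and every stationary ergodic On-Off process, (a) $\Delta\ge\Delta_0$, and (b) $\E[\mu_tv]\ge\bar\mu\pi_0/\eta-\lambda\mathcal A_0\varepsilon_\pi$.
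\end{lemma}
\begin{proof}
See Appendix~\ref{app:pre}.
\end{proof}

\begin{thm}\label{thm:bound}
For the $M/M/1/1$ queue with any stationary ergodic On-Off process of availability $p$, under either discipline,
\begin{align}
\bar{\mathcal A}&\ge\frac1\lambda+\frac1{p\mu}+\frac1{p\mu+\theta(1-p)\lambda},\label{eq:lbpeak}\\
\Delta&\ge\frac1\lambda+\frac1{p\mu}+\frac1{p\mu+\theta(1-p)\lambda}-\frac1{\lambda+p\mu}.\label{eq:lbmean}
\end{align}
For all $\lambda$, $\mu$ and $p$, the right-hand sides are the infima over these processes.
\end{thm}
\begin{proof}
Lemmas~\ref{lem:np} and~\ref{lem:pre}(a) give \eqref{eq:lbmean}. The inequality in Lemma~\ref{lem:pre}(b) also holds for $\theta=0$, because averaging the equation for $v$ then gives $\E[\mu_tv]=\E[\pi]\ge\pi_0$. Since $1+\bar\mu\pi_0/\eta=\lambda\mathcal A_0(1-\pi_0)$, in both cases
\[
1+\E[\mu_tv]\ge\lambda\mathcal A_0(1-\E[\pi])=\mathcal A_0\lambda_e.
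\]
This is \eqref{eq:lbpeak}.

For sharpness, take exponential durations with $m_\on=p\epsilon$ and $m_\off=(1-p)\epsilon$. Then $R(A)=(m_\on A)^{-1}$, so $\mathbf x^-$ equals the average of $\mathbf x$ over On time. Consequently
\[
\bar{\mathcal A}=\frac{1+\bar\mu x_2^-}{\bar\mu x_1^-},\qquad \Delta=x_4^-+(1-p)m_\off,\qquad
-pA(\mathbf x^--\mathbf x^\circ)+(1-p)\frac{\mathbf d}{m_\off}=\mathbf 0.
\]
By \eqref{eq:off} below, $\mathbf d/m_\off$ is an affine function of $\mathbf x^-$. As $\epsilon\to0$, we have $\varphi/m_\off\to\lambda$ and $\chi/m_\off\to1$, so its coefficients tend to those of \eqref{eq:ode} with $I=0$. The limiting linear system is nonsingular, and its solution is the equilibrium of \eqref{eq:ode} with $I$ replaced by $p$. Hence
\[
\mathbf x^-\to\big(\pi_0,\ \pi_0/\eta,\ \eta^{-1}-(\lambda+\bar\mu)^{-1},\ \Delta_0\big)^\top,
\]
which gives $\bar{\mathcal A}\to\mathcal A_0$ and $\Delta\to\Delta_0$.
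\end{proof}

\begin{remark}
For $\theta=0$, the bounds are the means of an uninterrupted $M/M/1/1$ queue with service rate $p\mu$. In this case \eqref{eq:lbpeak} restates the loss inequality $\E[\pi]\ge\pi_0$, which is of the classical type in \cite{Fond}, and we do not claim it as new. The mean age bound cannot come from a stochastic ordering of the two ages. Indeed, an age below a small $u$ requires an admission followed by a delivery within the last $u$ time units. This has probability $\lambda\E[\mu_t(1-\pi)]u^2/2+o(u^2)=\lambda(\bar\mu-\lambda_e)u^2/2+o(u^2)$. Interruptions strictly reduce $\lambda_e$ at fixed $\bar\mu$, so they make very small ages more likely.
\end{remark}

Table~\ref{tab} evaluates Theorems~\ref{thm:mean} and~\ref{thm:bound}. In this example, making the periods deterministic removes more than $80\%$ of the gap between the mean age for exponential periods and the lower bound, although the mean durations are unchanged.

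\begin{table}[h]
\centering
\caption{Mean peak age and mean age for $\lambda=\mu=1$ and $m_\on=m_\off=1$.}\label{tab}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Non-preemptive}&\multicolumn{2}{c}{Preemptive}\\
On / Off durations&$\bar{\mathcal A}$&$\Delta$&$\bar{\mathcal A}$&$\Delta$\\\hline
Exponential / exponential&5.667&5.167&4.444&3.944\\
Exponential / deterministic&5.451&4.794&4.325&3.668\\
Deterministic / deterministic&5.213&4.454&4.188&3.431\\\hline
Lower bound for $p=1/2$&5.000&4.333&4.000&3.333
\end{tabular}
\end{table}

\section{Summary}
We studied a bufferless server with Poisson arrivals and On-Off interruptions, with and without replacement in the Off state. For alternating renewal interruptions, we obtained the age and peak age transforms under general restarted service, and closed-form means under exponential service. Under exponential service, we also proved that no stationary ergodic On-Off process gives a smaller mean age or mean peak age than the limit of fast switching at the same availability. Non-exponential service that resumes after an interruption is not covered.

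\appendix
\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
At the start of an On period, either the server is empty and $\mathbf Z=\mathbf e_1+c\,\mathbf e_4$, or an attempt begins and $\mathbf Z=\mathbf e_2+c\,\mathbf e_3+c'\mathbf e_5$. The time to the next admission or delivery is distributed as $\tau_j$ for every $j$ in the support of $\mathbf Z$. Over a time $u$ before this event, $\mathbf Z$ is multiplied by $e^{-\Sigma u}$. At the event it is multiplied by $N_\on$. It then has one of the two forms again, with an independent holding time.

Paths with exactly $n$ events in $(t_0,t_0+t]$ therefore contribute $(H*K^{*n})(t)\mathbf Z(t_0)$ to the mean. Summing over $n$ gives $G_\on$. The series converges because its terms are nonnegative and $\mathbf Z$ is bounded (take $c=c'=1$).

In an Off period the decay is the same, there are no deliveries, and every arrival multiplies $\mathbf Z$ by $N_\off$. The mean thus solves the linear differential equation with matrix $\lambda(N_\off-\Id)-\Sigma$.

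\subsection{Proof of Lemma~\ref{lem:ode}}\label{app:ode}
Given $I$, generate \emph{opportunities} as a Poisson process of intensity $\mu_t$. At each opportunity the stored update, if any, is delivered. Every opportunity leaves the server empty, so this defines a stationary ergodic version of the system on the whole line.

The server is occupied at $t$ exactly when the last arrival is later than the last opportunity. Also, $\delta(t)>u$ exactly when the server is occupied just before $t-u$ and no opportunity or replacement occurs in $[t-u,t]$. Thus
\begin{equation}\label{eq:int}
\pi(t)=\lambda\int_0^\infty e^{-\lambda u-M(t-u,t)}{\rm d}u,\qquad
v(t)=\int_0^\infty\pi(t-u)\,e^{-\int_{t-u}^t(\mu_y+\nu_y){\rm d}y}\,{\rm d}u.
\end{equation}
The time from the last opportunity to $t$ has density $\mu_{t-u}e^{-M(t-u,t)}$ and mean $a(t)$. The last arrival before that opportunity precedes it by an exponential time of rate $\lambda$. The update stored just after this arrival is the one that the destination holds at $t$. If the arrival occurs at time $y$, the mean age of this update at $y$ is $(1-\nu_y/\lambda)v(y)$, by the independence of Poisson processes on disjoint intervals. Hence
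\begin{equation}\label{eq:h}
h(t)=a(t)+\frac1\lambda+\int_0^\infty\mu_{t-u}e^{-M(t-u,t)}w(t-u)\,{\rm d}u.
\end{equation}
By ergodicity, $M(t-u,t)/u$ and $M(t,t+u)/u$ tend to $p\mu>0$. So $a$ and $b$ are finite, and $a(t-u)$ grows at most linearly in $u$. Since $v\le a$, all the integrals are finite. Differentiating them gives \eqref{eq:ode}, together with
\begin{equation}\label{eq:ab}
a'=1-\mu_ta,\qquad b'=\mu_tb-1.
\end{equation}

Take expectations in \eqref{eq:h} and shift time by $u$ inside the integral. This gives the expression for $\Delta$. Deliveries have stochastic intensity $\mu_tQ(t-)$, so $\lambda_e=\E[\mu_t\pi]$, and the mean age of an update at its delivery is $\E[\mu_tv]/\lambda_e$. Adding the mean inter-delivery time $1/\lambda_e$ gives $\bar{\mathcal A}$. Finally, deliveries alternate with arrivals to an empty server, so $\lambda_e=\lambda(1-\E[\pi])$.

\subsection{Proof of Lemma~\ref{lem:incr}}\label{app:incr}
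We first check that $\mathbf x$ has finite mean at switching times. Independently across cycles and with positive probability, an On period contains an opportunity, an arrival and another opportunity, in this order. The age is at most the time since the last such period began, which has finite mean by Wald's identity. This bounds the mean of $h$. We also have $v\le h$, and $w\le h$ because $w+1/\lambda$ is the conditional mean age of the last admitted update.

The value of $\mathbf x$ at the start of a period is independent of the length of that period. Its mean at the start of an On period is $\mathbf x^-+\mathbf d$. Solving $\mathbf x'=-A(\mathbf x-\mathbf x^\circ)$ gives
\[
\mathbf x^--\mathbf x^\circ=L_\on(A)(\mathbf x^-+\mathbf d-\mathbf x^\circ).
\]
The matrix $\Id-L_\on(A)$ is triangular with positive diagonal, so $\mathbf x^-=\mathbf x^\circ+R(A)\mathbf d$. The mean increment over an On period is $-\mathbf d$. Integrating the differential equation over that period gives the stated mean integral.

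Now let an Off period start at time $0$. Put $c=1-\pi(0)$ and $y=\lambda^{-1}+w-v$. By \eqref{eq:ode}, $y'=1-\pi-\lambda y$ under both disciplines. Therefore $1-\pi(t)=ce^{-\lambda t}$, $y(t)=(y(0)+ct)e^{-\lambda t}$, and
\[
v(t)=\begin{cases}v(0)+t-c(1-e^{-\lambda t})/\lambda,&\theta=0,\\
(v(0)-ct)e^{-\lambda t}+(1-e^{-\lambda t})/\lambda,&\theta=1.\end{cases}
\]
Averaging at $t=T_\off$, with $\bar c=1-x_1^-$, we obtain
\begin{equation}\label{eq:off}
\begin{aligned}
d_1&=\varphi\bar c,& d_2&=(1-\theta)(m_\off-\varphi\bar c/\lambda)+\theta\big[\varphi(\lambda^{-1}-x_2^-)-\chi\bar c\big],\\
d_4&=m_\off,& d_3&=d_2+\chi\bar c-\varphi(\lambda^{-1}+x_3^--x_2^-).
\end{aligned}
\end{equation}
Substitute $\mathbf x^-=\mathbf x^\circ+R(A)\mathbf d$ and solve for $d_1,d_2,d_3$ in turn.

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}
We use \emph{rate conservation} \cite{Miyazawa} in the following form. If $X$ is stationary, ergodic and locally absolutely continuous, and the positive or negative part of $X'$ is integrable, then $\E[X']=0$. Indeed, $(X(t)-X(0))/t$ tends to $0$ in probability and to $\E[X']$ almost surely.

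The bounds on $a$, $b$ and $\pi$ follow from $0\le\mu_t\le\mu$. Also $q>0$, since $\pi<\lambda a$ by \eqref{eq:int}. From \eqref{eq:ode} and \eqref{eq:ab},
\[
q'=1-(\lambda/\pi-\lambda)q\ge1-\mu q.
\]
Integrating from the remote past gives $q\ge1/\mu$. Rate conservation for $\log a$, $\log b$ and $\log\pi$ gives $\E[1/a]=\E[1/b]=\bar\mu$ and $\E[\lambda/\pi]=\lambda+\bar\mu$. Applied to $\int_1^qf(y)y^{-1}{\rm d}y$, it gives $\E[f(q)(1/q+\lambda-\lambda/\pi)]=0$ for every bounded continuous $f$. This proves \eqref{eq:id}. Stationarity gives $\E[a]=\E[b]$, and rate conservation for $b$ and $b^2/2$ gives the last assertion of the lemma.

Jensen's inequality and \eqref{eq:id} give $\varepsilon_\pi\ge0$ and $\E[\pi\mid q]\ge\lambda q/(1+\lambda q)$. Since $q\ge1/\mu$,
\[
\E[a]-(\lambda^{-1}+\mu^{-1})\E[\pi]=\E[\pi(q-\mu^{-1})]\ge\E[f_0(1/q)],\qquad f_0(y)=\frac1y-\frac{1+\lambda/\mu}{\lambda+y}.
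\]
The function $f_0$ is convex on $(0,\mu]$, because $(1+\lambda/y)^3\ge1+\lambda/\mu$ there. Hence $\E[f_0(1/q)]\ge f_0(\bar\mu)$, which is \eqref{eq:excess}.

\subsection{Proof of Lemma~\ref{lem:np}}\label{app:np}
We may assume $\E[a]<\infty$, since otherwise $\Delta=\infty$. Choose the time unit so that $\bar\mu=1$. For $\theta=0$, \eqref{eq:int} gives $v=a-\pi/\lambda=\pi q$. In particular, $v$ and $w$ are bounded away from zero. Define
\[
V(y)=\frac{\lambda y^2}{1+\lambda y},\qquad \beta=1+V(1),\qquad F(y)=\big((\beta-y)^+\big)^2.
\]
Then $\Delta_0=1/\lambda+\beta$, and $V$ is an increasing convex bijection of $(0,\infty)$ with $0<V'<1$. For $b\ge0$ we have $b^2/2+bw\ge\beta b-F(w)/2$. Multiplying by $\mu_t$ and using \eqref{eq:metrics} and Lemma~\ref{lem:id}, we get
\[
\Delta-\Delta_0\ge\tfrac12\big(\E[a]-\E[\mu_tF(w)]\big).
\]
We prove $\E[\mu_tF(w)]\le\E[a]$ in four steps.

\emph{Step 1.} Since $(\log v)'=1/q-\mu_t$ and $w'=\lambda(v-w)$, the derivative of $F(w)\log v-\int_1^wF'(y)\log y\,{\rm d}y$ is
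\[
F(w)(1/q-\mu_t)+\lambda F'(w)(v-w)(\log v-\log w).
\]
The first term is bounded and the second is nonpositive. Rate conservation gives
\begin{equation}\label{eq:s1}
\E[\mu_tF(w)]\le\E[F(w)/q].
\end{equation}

\emph{Step 2.} Let $g$ be an antiderivative of $2(\beta-y)^+/V^{-1}(y)$. It is concave, and bounded on every set that is bounded away from zero. For fixed $q$, the function $F(y)/q+g(y)$ has derivative $2(\beta-y)^+(1/V^{-1}(y)-1/q)$, so it is maximal at $y=V(q)$. Moreover, $w$ is a fixed weighted average of past values of $v$. Jensen's inequality and stationarity therefore give $\E[g(w)]\ge\E[g(v)]$. It follows that
\begin{equation}\label{eq:s2}
\E[F(w)/q]\le\E[F(V(q))/q]+\E[g(V(q))]-\E[g(v)].
\end{equation}

\emph{Step 3.} Put $\zeta=q/a=(\lambda/\pi)/(\lambda+1/q)$. Then $\E[\zeta\mid q]=1$ by \eqref{eq:id}, and $v=V(q)/\zeta$. Thus $a+g(v)=\psi_q(\zeta)$, where
\[
\psi_q(\zeta)=q/\zeta+g(V(q)/\zeta).
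\]
We claim that $\psi_q$ is convex. With $y=V(q)/\zeta$,
\[
-V(q)\psi_q'(\zeta)=\frac{q}{V(q)}\,y^2+2y(\beta-y)^+\omega(y),\qquad \omega(y)=\frac{y}{V^{-1}(y)}.
\]
Since $\omega(V(u))=\lambda u/(1+\lambda u)$, the function $\omega$ is increasing with values in $(0,1)$. The first term on the right has $y$-derivative at least $2y$. The second vanishes for $y\ge\beta$, and for $y<\beta$ its derivative is at least $(2\beta-4y)\omega(y)\ge-2y$. The right-hand side is thus nondecreasing in $y$, so $\psi_q'$ is nondecreasing in $\zeta$. The conditional Jensen inequality gives $\E[a+g(v)]\ge\E[\psi_q(1)]$, that is,
\begin{equation}\label{eq:s3}
\E[g(V(q))]-\E[g(v)]\le\E[a]-\E[q].
\end{equation}
Here $\E[q]<\infty$ because $q\le a/\pi$.

\emph{Step 4.} Let $c=V'(1)\in(0,1)$. By convexity, $\beta-V(q)\le1-c(q-1)$. Hence
\[
F(V(q))\le\big(1-c(q-1)\big)^2\le q^2-2(1+c)(q-1).
\]
Divide by $q$ and use $\E[1/q]=1$ to get $\E[F(V(q))/q]\le\E[q]$. Together with \eqref{eq:s1}--\eqref{eq:s3}, this gives $\E[\mu_tF(w)]\le\E[a]$.

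\subsection{Proof of Lemma~\ref{lem:pre}}\label{app:pre}
Choose the time unit so that $\lambda=1$. Then $\pi_0=1/(1+\bar\mu)$, $\eta=1-p+\bar\mu$, and
\begin{equation}\label{eq:odepre}
v'=\pi-\big(1+(\mu-1)I\big)v,\qquad w'=Iv-w.
\end{equation}
By \eqref{eq:int}, $v$ is bounded above and away from zero. Hence $w$ is positive and bounded.

\emph{Part (a).} Again we may assume $\E[a]<\infty$. Put $v_0=\pi_0/\eta$ and $w_0=pv_0$, so that $\Delta_0=1+1/\bar\mu+w_0$. Write $\E_\on[X]=\E[\mu_tX]/\bar\mu$ for the expectation given that the server is On.

Let $z$ be either $1/(\bar\mu a)$ or $1/(\bar\mu b)$. By Lemma~\ref{lem:id}, $z\le1/p$, $\E[z]=1$ and $\E[(z-1)^2/z]=\bar\mu\varepsilon_a$. The elementary inequalities
\[
z\log z-z+1\le\frac{(z-1)^2}{2\min(z,1)}\le\frac{(z-1)^2}{2pz},\qquad \log^2z\le\frac{(z-1)^2}{z}
\]
then give
\begin{equation}\label{eq:z}
\E[z\log z]\le\frac{\bar\mu\varepsilon_a}{2p},\qquad \E[\log^2z]\le\bar\mu\varepsilon_a.
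\end{equation}
Rate conservation for $\log^2(\bar\mu b)$ shows that $\E_\on[\log(\bar\mu b)]=-\E[z\log z]$ with $z=1/(\bar\mu b)$. Apply $X\ge1+\log X$ to $X=\bar\mu bw/w_0$ in \eqref{eq:metrics}. By \eqref{eq:z},
\begin{equation}\label{eq:red}
\Delta-\Delta_0\ge\Big(1-\frac{\bar\mu v_0}2\Big)\varepsilon_a-w_0\,\E_\on\Big[\log\frac{w_0}{w}\Big].
\end{equation}

Define $\tilde\pi=v+(\mu-1)w$. It is bounded and satisfies $\tilde\pi'=\pi-\tilde\pi$ by \eqref{eq:odepre}. It is therefore a weighted average of past values of $\pi$, and lies in $[1/(1+\mu),1]$. Rate conservation for $\log w$, whose derivative is at least $-1$, gives $\E[Iv/w]=1$. Thus $\E_\on[v/w]=v_0/w_0$ and $\E_\on[\tilde\pi/w]=\eta/p=\pi_0/w_0$. By Jensen's inequality,
\begin{equation}\label{eq:two}
\E_\on\Big[\log\frac{w_0}{w}\Big]\le\min\Big\{\E_\on\Big[\log\frac{\pi_0}{\tilde\pi}\Big],\ \E_\on\Big[\log\frac{v_0}{v}\Big]\Big\}.
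\end{equation}
We use the first bound when $\mu\ge7/9$ and the second when $\mu<7/9$.

\emph{Case $\mu\ge7/9$.} Put $\ell=\log(\pi_0/\tilde\pi)$, $Y=\pi/\tilde\pi-1$ and $z=1/(\bar\mu a)$. Then $\ell'=-Y$ and $(\log z)'=\mu_t-\bar\mu z$. Rate conservation for $\ell\log z$ gives
\[
\E[\mu_t\ell]=\bar\mu\E[z\ell]+\E[Y\log z].
\]
Rate conservation for $1/\tilde\pi$ gives $\E[\pi/\tilde\pi^2]=\E[1/\tilde\pi]$. Hence $\E[Y^2/\pi]=1/\pi_0-\E[1/\tilde\pi]$. Since $\pi\le1$, this yields $\E[e^\ell]\le1-\pi_0\E[Y^2]$. Young's inequality $z\ell\le z\log z-z+e^\ell$ and \eqref{eq:z} now give
\[
\E[\mu_t\ell]\le\frac{\bar\mu^2\varepsilon_a}{2p}+\E\big[Y\log z-\bar\mu\pi_0Y^2\big]
\le\frac{\bar\mu^2\varepsilon_a}{2p}+\frac{\E[\log^2z]}{4\bar\mu\pi_0}
\le\frac{\bar\mu^2\varepsilon_a}{2p}+\frac{\varepsilon_a}{4\pi_0}.
\]
Multiplying by $w_0/\bar\mu$ gives $w_0\E_\on[\ell]\le\bar\mu v_0\varepsilon_a/2+\varepsilon_a/(4\mu\eta)$. By \eqref{eq:red} and \eqref{eq:two},
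\[
\Delta-\Delta_0\ge\frac{\varepsilon_a}{\eta}\Big[1-p+\frac{p^2\mu^2}{1+p\mu}-\frac1{4\mu}\Big].
\]
The bracket increases with $\mu$, and at $\mu=7/9$ it decreases with $p$. It is therefore at least $49/144-9/28>0$.

\emph{Case $\mu<7/9$.} Put $\alpha=\log(\pi/(\eta v))$ and $\beta=\log(\pi_0/\pi)$. Then $\alpha+\beta=\log(v_0/v)$ and
\[
(\alpha+\beta)'=1-\eta e^\alpha-(1-\mu)I.
\]
Rate conservation gives $\E[e^\alpha]=1$, and \eqref{eq:id} gives $\E[e^\beta]=1$. Hence $\E[\alpha+\beta]\le0$. Since $\eta<1$, rate conservation for $(\alpha+\beta)^2$ gives
\begin{equation}\label{eq:small}
(1-\mu)\E[I(\alpha+\beta)]=\E[(\alpha+\beta)(1-\eta e^\alpha)]\le\eta\,\E[(\alpha+\beta)(1-e^\alpha)].
\end{equation}
The product $(\alpha+\beta)(1-e^\alpha)$ is positive only if $\alpha$ lies between $0$ and $-\beta$. If $\beta>0$, it is then at most $(\beta-|\alpha|)|\alpha|\le\beta^2/4\le\sinh^2(\beta/2)$. If $\beta<0$, convexity gives $e^\alpha-1\le\alpha(e^{|\beta|}-1)/|\beta|$, so the product is at most
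\[
\tfrac14|\beta|(e^{|\beta|}-1)\le e^{|\beta|/2}\sinh^2(\beta/2)\le\tfrac43\sinh^2(\beta/2).
\]
The last step uses $e^{|\beta|}=\pi/\pi_0\le1+\mu\le16/9$. Also, $4\E[\sinh^2(\beta/2)]=\E[e^\beta+e^{-\beta}-2]=\varepsilon_\pi/\pi_0$. From \eqref{eq:small}, \eqref{eq:excess} and $1-\mu\ge2/9$,
\[
w_0\E_\on\Big[\log\frac{v_0}v\Big]=v_0\E[I(\alpha+\beta)]\le\frac{\varepsilon_\pi}{3(1-\mu)}\le\frac{3\mu\,\varepsilon_a}{2(1+\mu)}.
\]
Finally, $\bar\mu\le\mu\le\eta$ implies $\bar\mu v_0\le1/(1+\mu)$. Then \eqref{eq:red} and \eqref{eq:two} give $\Delta-\Delta_0\ge\varepsilon_a(1-\mu)/(2+2\mu)\ge0$.

\emph{Part (b).} Put $\gamma=1-1/\mu<1$, so that $\mu_t+\nu_t=1+\gamma\mu_t$ and $\eta=1+\gamma\bar\mu$. Let
\[
\sigma(t)=\int_0^\infty\mu_{t+u}\,e^{-u-\gamma M(t,t+u)}{\rm d}u\in[0,1].
\]
Given $I$, this is the probability that an update stored at time $t$ is eventually delivered. By \eqref{eq:int} and stationarity, $\E[\mu_tv]=\E[\pi\sigma]$. Define processes $y$ and $\rho$ with values in $[0,\mu]$ by
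\[
\sigma=\frac{y}{1+\gamma y},\qquad \frac1{1+\rho(t)}=\int_0^\infty e^{-u-M(t,t+u)}{\rm d}u.
\]
Note that $1+\gamma u\ge\min(1,\mu)>0$ on $[0,\mu]$. With $\Lambda_c(y)=\int_0^y{\rm d}u/(1+cu)$, differentiation gives
\[
\frac{\rm d}{{\rm d}t}\Lambda_\gamma(y)=y-\mu_t,\qquad \frac{\rm d}{{\rm d}t}\Lambda_1(\rho)=\rho-\mu_t.
\]
In particular, $\E[y]=\bar\mu$.

We first bound the fluctuations of $y$ by $\varepsilon_\pi$. The process $D=\Lambda_\gamma(y)-\Lambda_1(\rho)$ has $D'=y-\rho$. The function $\Lambda_\gamma-\Lambda_1$ is strictly increasing on $[0,\mu]$. Let $\zeta(D)$ be the point of $[0,\mu]$ at which it is closest to $D$. If $\rho>y$, then $D<(\Lambda_\gamma-\Lambda_1)(y)$, so $\zeta(D)\le y$. Likewise, $\rho<y$ implies $\zeta(D)\ge y$. For the convex function $f(u)=1/(1+u)$, it follows that
\[
f(\rho)-f(y)\ge f'(y)(\rho-y)\ge f'(\zeta(D))(\rho-y)=-f'(\zeta(D))D'.
\]
The last expression has mean zero by rate conservation. Since $\E[f(\rho)]=\E[\pi]$ and $\E[y]=\bar\mu$,
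\begin{equation}\label{eq:y}
\varepsilon_\pi\ge\E[f(y)]-\pi_0=\pi_0^2\,\E\Big[\frac{(y-\bar\mu)^2}{1+y}\Big].
\end{equation}

Next put $\sigma_0=\bar\mu/\eta$. The arithmetic-geometric mean inequality gives
\[
\pi(1+\sigma)+\frac{\pi_0^2(1+\sigma_0)}{\pi}\ge2\pi_0\sqrt{(1+\sigma)(1+\sigma_0)}\ge\pi_0\Big[2+\sigma+\sigma_0-\frac{(\sigma-\sigma_0)^2}4\Big].
\]
Take expectations, using $\E[1/\pi]=1/\pi_0$ and
\[
\sigma-\sigma_0=\frac{y-\bar\mu}{\eta(1+\gamma y)}=\frac{y-\bar\mu}{\eta^2}-\frac{\gamma(y-\bar\mu)^2}{\eta^2(1+\gamma y)}.
\]
The result is
\begin{equation}\label{eq:C}
\E[\pi\sigma]-\pi_0\sigma_0+\varepsilon_\pi\ge-\frac{\pi_0}{\eta^2}\E\Big[\frac{(y-\bar\mu)^2}{1+y}\,C(y)\Big],\qquad
C(y)=1+\frac{1}{1+\gamma y}\Big[\frac{1+y}{4(1+\gamma y)}-1+\gamma\Big].
\end{equation}
The ratio $(1+y)/(1+\gamma y)$ increases to $2-\gamma$ at $y=\mu$. So the bracket in $C(y)$ is at most $(3\gamma-2)/4\le\gamma/2$. Since $\gamma/(1+\gamma y)\le\gamma$ for either sign of $\gamma$, we get $C(y)\le1+\gamma/2$. On the other hand,
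\[
(\mathcal A_0-1)\pi_0\eta^2=\frac{\eta}{\bar\mu}\Big(1+\frac{\gamma\bar\mu}{1+\bar\mu}\Big)\ge1+\frac\gamma2.
\]
For $\gamma\ge0$, this follows from $\eta\ge\max(1,\bar\mu)$. For $\gamma<0$, it follows from $\eta\ge\bar\mu$, $\bar\mu<1$, and the positivity of the factor in parentheses. Hence $C(y)\le(\mathcal A_0-1)\pi_0\eta^2$. By \eqref{eq:y}, the right-hand side of \eqref{eq:C} is at least $-(\mathcal A_0-1)\varepsilon_\pi$. Thus $\E[\pi\sigma]\ge\pi_0\sigma_0-\mathcal A_0\varepsilon_\pi$, which is (b).

\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, pp. 1897--1910, 2016.
\bibitem{Najm} E. Najm, R. Yates, and E. Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' in \emph{Proc. IEEE ISIT}, 2017.
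\bibitem{Inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, pp. 8305--8324, 2019.
\bibitem{Kesidis} G. Kesidis, T. Konstantopoulos, and M. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924.
\bibitem{Yates} R. D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 9, pp. 5712--5728, 2020.
\bibitem{Sinha} A. Sinha, P. D. Mankar, N. Pappas, and H. S. Dhillon, ``Age of information with On-Off service,'' arXiv:2212.04106, 2022.
\bibitem{Zeng} H. Zeng, Y. Qu, Z. Chen, N. Akar, M. Wang, D. O. Wu, and T. Q. S. Quek, ``Age of information analysis of Ber/Geo/1/1 queue with On-Off service,'' \emph{IEEE Internet Things J.}, vol. 12, no. 14, pp. 26607--26619, 2025.
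\bibitem{Liu} L. Liu, J. Wang, Z. Chen, H. H. Yang, F. Jiang, and T. Q. S. Quek, ``Age of information analysis for dual-queue update systems with On-Off service,'' in \emph{Proc. IEEE INFOCOM}, 2026.
\bibitem{Kumar} M. S. Kumar, A. Dadlani, M. Moradian, A. Khonsari, and T. A. Tsiftsis, ``On the age of status updates in unreliable multi-source M/G/1 queueing systems,'' \emph{IEEE Commun. Lett.}, vol. 27, no. 2, pp. 751--755, 2023.
\bibitem{Dadlani} A. Dadlani, M. S. Kumar, O. Ardakanian, and I. Nikolaidis, ``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.
\bibitem{Lu} Y. Lu \emph{et al.}, ``Analysis of age of information in non-terrestrial networks,'' arXiv:2310.03969, 2023.
\bibitem{Karasakal} B. Karasakal, A. Li, and E. Uysal, ``Age of information in time-varying multi-priority queues,'' arXiv:2605.26247, 2026.
\bibitem{Ross} S. M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol. 15, pp. 602--609, 1978.
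\bibitem{Fond} S. Fond and S. M. Ross, ``A heterogeneous arrival and service queueing loss model,'' \emph{Naval Res. Logist. Quart.}, vol. 25, pp. 483--488, 1978.
\bibitem{Miyazawa} M. Miyazawa, ``Rate conservation laws: A survey,'' \emph{Queueing Syst.}, vol. 15, pp. 1--58, 1994.
\bibitem{Wolff} R. W. Wolff, ``Poisson arrivals see time averages,'' \emph{Oper. Res.}, vol. 30, no. 2, pp. 223--231, 1982.
\bibitem{deBoor} C. de Boor, ``Divided differences,'' \emph{Surv. Approx. Theory}, vol. 1, pp. 46--69, 2005.
\end{thebibliography}
\end{document}
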